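\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\def\E{{\mathbb E}}
\def\R{{\mathbb R}}
\def\Z{{\mathbb Z}}
\def\T{{\mathbb T}}
\def\F{{\mathbb F}}
\def\ep{\varepsilon}
\def\mes{{\rm mes}}
\def\la{\langle}
\def\ra{\rangle}

\begin{document}

\title[Cram\'er--Wold theorem for sums]{A Lipschitz Cram\'er--Wold theorem\\ for sums of independent random vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\mu_j,\nu_j$ $(1\le j\le k)$ be compactly supported probability measures on $\R^d$, where the $\nu_j$ have bounded densities. We bound the Zolotarev distance of order $p$ between their convolutions linearly by the distances between one dimensional projections of $\mu_j$ and $\nu_j$. For $d\ge2$, such a bound holds if and only if $k\ge3$ and $k>1+d/p$. For normal approximation in the Kantorovich distance we obtain a linear bound with a dimension-free constant, provided that $k$ is at least a constant multiple of $d$ and the projections are within $1/d$ of the normal law in a weighted distance.
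\end{abstract}

\maketitle

\section{{\bf Introduction}}

Given a probability measure $\mu$ on $\R^d$ and a unit vector $\theta$, let $\mu_\theta$ be the distribution of $\la x,\theta\ra$ under $\mu$. The Cram\'er--Wold theorem \cite{CW} reduces multidimensional limit theorems to statements about these projections. One would like the same reduction to preserve rates of convergence.

For an integer $p\ge1$, the Zolotarev distance \cite{Zo} and its projected version are
$$
\zeta_p(\mu,\nu)=\sup_u\Big|\int u\,d(\mu-\nu)\Big|,\qquad
\bar\zeta_p(\mu,\nu)=\sup_{|\theta|=1}\zeta_p(\mu_\theta,\nu_\theta).
$$
Here $u$ runs over the smooth functions all of whose partial derivatives of order $p$ lie in $[-1,1]$. The Kantorovich distance $W$, defined by means of Euclidean $1$-Lipschitz functions, satisfies $W\le\zeta_1\le\sqrt d\,W$. We write $B_r$ for the closed ball of radius $r$ about the origin.

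With the aim of reducing high dimensional problems to dimension one, Bobkov and G\"otze \cite{BG1,BG2} proved that, for measures on $B_1$,
\begin{equation}\label{BG}
\zeta_p(\mu,\nu)\le (cd)^p\,\bar\zeta_p(\mu,\nu)^{\frac{2p}{2p+d}}.
\end{equation}
An earlier H\"older bound for $p=1$ is due to Hahn and Quinto \cite{HQ}. The loss in \eqref{BG} is large: for $p=1$, the rate $n^{-1/2}$ turns into $n^{-1/(d+2)}$. It is also unavoidable in general, since Niles-Weed and Shkrob \cite{NWS} showed that the exponent $2/(d+2)$ is optimal for $d\ge2$. The sharp exponents for distances averaged over $\theta$ and for power transport costs were found by Carlier, Figalli, M\'erigot and Wang \cite{CFMW} and by Zighem \cite{Zi}; they decay with the dimension as well. Linear bounds are known for certain discrete measures, with constants depending on the atoms, cf. \cite{DWYZ,NWS}.

Zolotarev distances, however, were designed for sums of independent vectors, where one relies on the semi-additivity
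\begin{equation}\label{semi}
\zeta_p(\mu_1*\dots*\mu_k,\,\nu_1*\dots*\nu_k)\le\sum_{j=1}^k\zeta_p(\mu_j,\nu_j).
\end{equation}
Our main result is that, for compactly supported measures and approximating laws with bounded densities, the right-hand side may be computed in dimension one with no loss in the exponent, once $k$ exceeds an explicit threshold.

\begin{theorem}\label{T1}
Let $\mu_j,\nu_j$ $(1\le j\le k)$ be probability measures on $B_b\subset\R^d$, and let every $\nu_j$ have a density bounded by $M$. If
\begin{equation}\label{thr}
k\ge3\qquad\text{and}\qquad k>1+\frac dp,
\end{equation}
then, with a constant $C$ depending on $(d,p)$ only,
\begin{equation}\label{main}
\zeta_p(\mu_1*\dots*\mu_k,\,\nu_1*\dots*\nu_k)\le C\sqrt{Mb^d}\,\sum_{j=1}^k\bar\zeta_p(\mu_j,\nu_j).
\end{equation}
\end{theorem}

No regularity is required of the $\mu_j$, which may be discrete. The density assumption on the $\nu_j$ cannot be dropped (Remark \ref{R2}). A version for unbounded supports, with an additional tail term, is given in Proposition \ref{P}.

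The condition \eqref{thr} is exact for all $p\ge1$ and $d\ge2$, even for identically distributed summands with smooth densities.

\begin{theorem}\label{T2}
Let $d\ge2$ and $p\ge1$. There is a probability measure $\nu$ on $B_1$ with a $C^\infty$-smooth density such that the following holds. Let $\mu\ne\nu$ run over the probability measures on $B_1$ with $C^\infty$-smooth densities and with the same mixed moments as $\nu$ up to order $p-1$.

$a)$ If $k\ge1$ does not satisfy \eqref{thr}, the ratio $\zeta_p(\mu^{*k},\nu^{*k})/\bar\zeta_p(\mu,\nu)$ is unbounded.

$b)$ If $1\le k\le d/p$, the ratio $\zeta_p(\mu^{*k},\nu^{*k})/\bar\zeta_p(\mu,\nu)^\beta$ is unbounded for some $\beta<1$.
\end{theorem}

Thus, in the setting of Theorem \ref{T1} with $d\ge2$, the Kantorovich distance has three regimes. For $k\le d$ a power is lost. For $k=d+1$ the linear bound fails, but by at most a logarithmic factor (Remark \ref{R1}). For $k\ge d+2$ it holds.

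A similar statement is true for uniform distances. Denote by $\rho_{\rm half}(\mu,\nu)$ and $\rho_{\rm conv}(\mu,\nu)$ the supremum of $|\mu(A)-\nu(A)|$ over half-spaces and over convex Borel sets, respectively. By an example of Zaitsev \cite{Za}, the first distance does not control the second one for general measures.

\begin{theorem}\label{T3}
Let $\mu_j,\nu_j$ be probability measures on $B_b\subset\R^d$, and let every $\nu_j$ have a density bounded by $M$. If $k\ge2d+3$, then, with $C$ depending on $d$ only,
$$
\rho_{\rm conv}(\mu_1*\dots*\mu_k,\,\nu_1*\dots*\nu_k)\le CMb^d\,\sum_{j=1}^k\rho_{\rm half}(\mu_j,\nu_j).
$$
\end{theorem}

We do not claim that the number $2d+3$ is optimal.

For normal approximation, the dimension can also be removed from the constant, if the one dimensional distance carries a weight. Let $\gamma_s$ be the centered Gaussian measure on $\R^d$ with covariance $sI_d$, and $\Phi$ the standard normal distribution function.

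\begin{theorem}\label{T4}
For any $\alpha\in(0,\frac12)$ there is a constant $C$, depending on $\alpha$ only, with the following property. Let $\mu_1,\dots,\mu_k$ be probability measures on $\R^d$ whose projections have distribution functions $F_{j,\theta}$ satisfying
\begin{equation}\label{wt}
\int_{-\infty}^\infty e^{\alpha x^2}\,|F_{j,\theta}(x)-\Phi(x)|\,dx\le\ep\qquad(|\theta|=1,\ 1\le j\le k).
\end{equation}
If $k\ge Cd$ and $\ep\le1/d$, then
\begin{equation}\label{gauss}
W(\mu_1*\dots*\mu_k,\,\gamma_k)\le Ck\ep.
\end{equation}
\end{theorem}

Shifts of $\gamma_1$ show that the order $k\ep$ is optimal already on the line. The required number of summands has the optimal order too: for $d\ge2$ and $k\le d+1$, \eqref{gauss} fails with any constant (Remark \ref{R3}).

Like \eqref{BG}, the upper bounds are proved by Fourier analysis. The new ingredient is the use of positive definiteness, which forces the set where a characteristic function is large to be sparse. For this we adapt the large values method of Hal\'asz and Montgomery \cite{Mo}, together with Huxley's subdivision \cite{Hu}, from the theory of Dirichlet polynomials. In coding theory the same argument gives the Johnson bound.

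The examples for Theorem \ref{T2}\,$a)$ are Riesz products whose frequencies are arguments of prime elements of a number field. This choice follows the constructions of Sidon sets from logarithms of primes and from arguments of Gaussian primes, cf. \cite{Ru,CR}. Part $b)$ uses Delsarte's spaces of matrices of large rank \cite{De}. Let us also mention a discrete analogy: sums of independent small-bias distributions are better pseudorandom generators than a single one \cite{Vi}, and matrices of low rank limit this effect \cite{BDVY}.

\vskip2mm
{\sl Contents}:

1. Introduction.

2. Large values of characteristic functions.

3. Proof of Theorems \ref{T1} and \ref{T3}.

4. Gaussian smoothing. Proof of Theorem \ref{T4}.

5. Periodic perturbations.

6. Riesz products. Proof of Theorem \ref{T2}\,$a)$.

7. Matrices of rank one. Proof of Theorem \ref{T2}\,$b)$.

\section{{\bf Large Values of Characteristic Functions}}

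We write $\widehat\lambda(t)=\int e^{i\la t,x\ra}d\lambda(x)$, and similarly for functions. The Lebesgue measure is denoted by $\mes$, and $\omega_d=\mes(B_1)$. Except in Section 4, the letters $c,C$ stand for positive constants which may depend on $d,p,k$. We will use the fact that $B_T$ can be covered by $(1+4T/\rho)^d$ balls of diameter $\rho$.

In this section $\mu$ and $\nu$ are probability measures with characteristic functions $f$ and $g$. We assume that $\nu$ has a density bounded by $M$ and that $h=f-g$ satisfies
\begin{equation}\label{F}
|h(t)|\le(\delta|t|)^p,\qquad t\in\R^d,
\end{equation}
for some $\delta>0$. This is a bound on the Fourier distance of \cite{GTW}. It holds whenever $\bar\zeta_p(\mu,\nu)\le\delta^p$, as one sees by testing the projections against $|t|^{-p}\cos(|t|x+\varphi)$, $\varphi\in\R$. By the Plancherel theorem,
\begin{equation}\label{Pl}
\int|g(t)|^2\,dt\le(2\pi)^dM.
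\end{equation}

\begin{lemma}\label{LV}
For all $T>0$ and $0<v\le2$,
$$
\mes\{t\in B_T:\ |h(t)|\ge v\}\le CM\,v^{-2}\,\big(1+\delta T\,v^{-2/p}\big)^d.
$$
\end{lemma}

\begin{proof}
By \eqref{Pl}, the set $\{|g|\ge v/2\}$ has measure at most $CMv^{-2}$. So it suffices to consider the set $\{|f|\ge v/2\}$. Let $E$ be its intersection with a ball of diameter $\rho$, where $(\delta\rho)^p=v^2/8$. Put $a=\bar f/|f|$ on $E$ and $a=0$ elsewhere. Then
$$
\frac v2\,\mes(E)\le\int a(t)f(t)\,dt=\int\widehat a\,d\mu .
$$
Since $\mu$ is a probability measure, Cauchy's inequality gives
\begin{align*}
\frac{v^2}4\,\mes(E)^2\le\int|\widehat a|^2\,d\mu
&=\int|\widehat a|^2\,d\nu+\iint a(t)\overline{a(s)}\,h(t-s)\,dt\,ds\\
&\le(2\pi)^dM\,\mes(E)+\frac{v^2}8\,\mes(E)^2.
\end{align*}
In the last step we used the Plancherel theorem, and \eqref{F} at points with $|t-s|\le\rho$. Hence $\mes(E)\le8(2\pi)^dMv^{-2}$, wherever the ball is located. It remains to cover $B_T$ by such balls.
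\end{proof}

\begin{corollary}\label{mom}
Let $s>2+2d/p$. With a constant depending on $(d,p,s)$,
$$
\int_{|t|\le a/\delta}|h(t)|^s\,dt\le
\begin{cases}CM\,a^{p(s-2)-d},&0<a\le1,\\ CM\,a^d,&a\ge1.\end{cases}
$$
\end{corollary}

\begin{proof}
On the domain of integration, $|h|\le\min(a^p,2)$. By Lemma \ref{LV}, the integral is at most
$$
CM\int_0^{\min(a^p,2)}v^{s-3}\,\big(1+a^dv^{-2d/p}\big)\,dv,
$$
and $s-3-2d/p>-1$.
\end{proof}

\section{{\bf Proof of Theorems \ref{T1} and \ref{T3}}}

Put $\mu=\mu_1*\dots*\mu_k$, $\nu=\nu_1*\dots*\nu_k$ and $\lambda=\mu-\nu$. Let $g_j=\widehat\nu_j$, $h_j=\widehat\mu_j-\widehat\nu_j$, $g_*=\max_j|g_j|$ and $h_*=\max_j|h_j|$. In the expansion of $\widehat\lambda=\prod(g_j+h_j)-\prod g_j$, every term contains a factor $h_j$. Therefore
\begin{equation}\label{exp}
|\widehat\lambda|\le2^k\,\big(h_*\,g_*^{k-1}+h_*^k\big).
\end{equation}

Fix a smooth even function $\psi:\R^d\to[0,1]$ which equals $1$ on $B_{1/2}$ and vanishes outside $B_1$. Define the Schwartz functions $\kappa_\delta$ by $\widehat\kappa_\delta(t)=\psi(\delta t)$. They have integral one, and all their other moments vanish. The truncation and smoothing in the next proof follow the scheme of \cite{BG2}.

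\begin{proposition}\label{P}
Let the probability measures $\mu_j,\nu_j$ have finite $p$-th absolute moments, and let the $\nu_j$ have densities bounded by $M$. Assume \eqref{thr}, and assume that $|h_j(t)|\le\ep|t|^p$ for all $t$ and $j$. Then, for any $r>0$,
$$
\zeta_p(\mu,\nu)\le C\big(1+\sqrt{Mr^d}\,\big)\,\ep+C\int_{|x|>r}|x|^p\,d(\mu+\nu)(x).
$$
\end{proposition}

\begin{proof}
We may assume that $\ep=\delta^p>0$. Since $\widehat\lambda(t)=O(|t|^p)$, the measure $\lambda$ annihilates polynomials of degree less than $p$. After subtracting a Taylor polynomial from a test function $u$, we thus have $|D^\beta u(x)|\le C|x|^{p-|\beta|}$ for $|\beta|\le p$.

The function $w(x)=u(x)\psi(x/2r)$ is supported on $B_{2r}$, and by the Leibniz rule its derivatives of order $p$ are bounded by $C$. Using Taylor's formula and the Plancherel theorem, we get
$$
|u-w|\le C|x|^p\,1_{\{|x|>r\}},\qquad |w-w*\kappa_\delta|\le C\ep,\qquad \int|\widehat w(t)|^2|t|^{2p}\,dt\le Cr^d .
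$$
Moreover, by Fourier inversion and Cauchy's inequality,
$$
\Big|\int w*\kappa_\delta\,d\lambda\Big|\le Cr^{d/2}\sqrt I,\qquad I=\int_{|t|\le1/\delta}|\widehat\lambda(t)|^2\,|t|^{-2p}\,dt .
$$

It remains to show that $I\le CM\ep^2$. The first term in \eqref{exp} contributes at most $C\ep^2\int g_*^2\,dt\le CM\ep^2$. For the second one, apply Corollary \ref{mom} with $s=2k>2+2d/p$ on the shells $a/2<\delta|t|\le a$, where $a=2^{-n}$:
$$
\int_{|t|\le1/\delta}h_*^{2k}\,|t|^{-2p}\,dt\le CM\ep^2\sum_{n\ge0}2^{-n(2p(k-2)-d)}.
$$
The series converges, since $2p(k-2)\ge p(k-1)>d$ by \eqref{thr}.
\end{proof}

Let $\ep\le1/2$. Optimizing over $r$, we get the bound $O(\ep^\beta)$ with $\beta=\frac{2(q-p)}{2(q-p)+d}$ when the moments of order $q>p$ are bounded. For uniformly subgaussian tails we get $O(\ep\log^{d/4}(1/\ep))$.

\begin{proof}[Proof of Theorem \ref{T1}]
Let $k_0$ be the least integer satisfying \eqref{thr}. Splitting the summands into blocks and applying \eqref{semi}, we may assume that $k_0\le k<2k_0$. Now use Proposition \ref{P} with $r=kb$ and $\ep=\max_j\bar\zeta_p(\mu_j,\nu_j)$, and note that $Mb^d\omega_d\ge1$.
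\end{proof}

\begin{remark}\label{R1}
Let $p=1$, $d\ge2$, $k=d+1$ and $\ep=\delta\le1/2$, and allow the constants to depend on $M$ and $b$. In the proof of Corollary \ref{mom} with $s=2k$, bound the level sets with $v\le\delta$ by the volume of the whole ball. This gives $\int_{|t|\le a/\delta}h_*^{2k}\,dt\le Ca^d\log(1/\delta)$ for $\delta\le a\le1$. Hence each of the $O(\log(1/\delta))$ shells outside $B_1$ contributes at most $C\delta^2\log(1/\delta)$ to $I$, while $B_1$ contributes at most $C\delta^2$. For measures on $B_b$ we obtain $W(\mu,\nu)\le C\ep\log(1/\ep)$.
\end{remark}

\begin{remark}\label{R2}
Let $\mu',\nu'$ be supported on a ball of radius $1/4$ about a unit vector, and let $\mu_j,\nu_j$ be their mixtures, in equal proportions, with the unit mass at the origin. Then $k2^{-k}(\mu'-\nu')$ is a part of $\lambda$ at distance at least $1/4$ from the rest, so that $W(\mu,\nu)\ge c\,W(\mu',\nu')$. By \cite{NWS}, without an assumption on the $\nu_j$, no fixed $k$ improves the exponent $2/(d+2)$ for $d\ge2$.
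\end{remark}

\begin{proof}[Proof of Theorem \ref{T3}]
The distance $\rho_{\rm conv}$ is also semi-additive, so we may assume that $k<2(2d+3)$. By scaling, let $b=1$. On the line, $W$ is the $L^1$-distance between distribution functions. Hence all $h_j$ satisfy \eqref{F} with $p=1$ and $\delta=2\max_j\rho_{\rm half}(\mu_j,\nu_j)\le2$, which we may assume to be positive.

Let $\eta$ be a fixed probability measure on $B_1$ with a smooth density, and $\eta_\delta$ its image under $x\mapsto\delta x$. If $A\subset B_{k+2}$ is convex, integration along the lines parallel to $t$ shows that $|\widehat{1_A}(t)|\le C/|t|$. Apply \eqref{exp}, \eqref{Pl}, and Corollary \ref{mom} with $s=k>2d+2$ on dyadic shells. Since $|\widehat\eta(t)|\le C(1+|t|)^{-d}$, we get
\begin{align*}
|(\lambda*\eta_\delta)(A)|&\le C\delta\int g_*^2\,dt+C\int h_*^k\,|\widehat\eta(\delta t)|\,\frac{dt}{|t|}\\
&\le CM\delta\,\Big(1+\sum_{n\ge0}2^{-n(k-3-d)}+\sum_{n\ge1}2^{-n}\Big)\le CM\delta .
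\end{align*}
Given a convex set $A\subset B_k$, use this for the convex sets $A^\delta=A+B_\delta$ and $A^{-\delta}=\{x:x+B_\delta\subset A\}$. Since $(\mu*\eta_\delta)(A^{-\delta})\le\mu(A)\le(\mu*\eta_\delta)(A^\delta)$, it follows that
$$
\nu(A^{-2\delta})-CM\delta\le\mu(A)\le\nu(A^{2\delta})+CM\delta .
$$
Finally, $\mes(A^{2\delta}\setminus A^{-2\delta})\le C\delta$ by convexity, and the density of $\nu$ is bounded by $M$.
\end{proof}

\section{{\bf Gaussian Smoothing. Proof of Theorem \ref{T4}}}

In this section all constants depend on $\alpha$ only, and we assume \eqref{wt} with $0<\ep\le1/d$. For a signed measure $\lambda$ of total mass zero, let $\|\lambda\|_W$ be the supremum of $\int u\,d\lambda$ over $1$-Lipschitz $u$. Clearly,
\begin{equation}\label{el}
\|\lambda*\eta\|_W\le\|\lambda\|_W\|\eta\|_{\rm TV},\qquad \|\eta-\eta*\gamma_s\|_W\le\sqrt{ds}\,\|\eta\|_{\rm TV}.
\end{equation}
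Put $\lambda_j=\mu_j-\gamma_1$, and let $\lambda_J$ be the convolution of the $\lambda_j$ with $j\in J$. Then
\begin{equation}\label{expJ}
\mu_1*\dots*\mu_k-\gamma_k=\sum_{J\ne\emptyset}\lambda_J*\gamma_{k-|J|}.
\end{equation}

By \eqref{wt} and integration by parts, the projections of $\mu_j$ have means at most $\ep$ in absolute value, and $\int e^{\alpha\la x,\theta\ra^2/2}d\mu_j\le C$. We also recall that $|x|\le2\max_{\theta\in\Theta}|\la x,\theta\ra|$ for a suitable set $\Theta$ of at most $5^d$ unit vectors. In particular, $\int e^{\alpha|x|^2/8}d\mu_j<\infty$.

For small sets $J$ we use the standard expansion of a Gaussian mixture in moment tensors (cf. \cite{DWYZ}). Put $K=e^{1+1/(2\alpha)}$.

\begin{lemma}\label{few}
If $|J|=m\ge1$ and $s\ge2K(d+2m)$, then $\|\lambda_J*\gamma_s\|_W\le\sqrt{2Km}\,\ep^m$. If $m\ge2$, this norm tends to zero as $s\to\infty$.
\end{lemma}

\begin{proof}
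For complex $z$, integration by parts in each factor gives
$$
\Big|\int e^{z\la x,\theta\ra}\,d\lambda_J(x)\Big|\le(\ep|z|)^m\,e^{m|z|^2/(4\alpha)}.
$$
Let $T_n=\int x^{\otimes n}d\lambda_J$ and $\tau_n=\sup_{|\theta|=1}|\la T_n,\theta^{\otimes n}\ra|$. It follows that $T_n=0$ for $n<m$. For $n\ge m$, Cauchy's estimate on the circle $|z|^2=n/m$ and the inequality $(n/m)^m\le e^n$ yield
$$
(\tau_n/n!)^2\le\ep^{2m}\,(Km/n)^n .
$$

By Banach's theorem \cite{Ba}, a symmetric multilinear form on a Euclidean space attains its norm on the diagonal. Hence $|T_n(\cdot,y,\dots,y)|\le\tau_n|y|^{n-1}$. If $Z$ has distribution $\gamma_1$ and $S$ is a symmetric tensor of order $l$, projection onto the Hermite polynomials of degree $l$ gives $\E\la S,Z^{\otimes l}\ra^2\ge l!\,\|S\|^2$, with the Hilbert--Schmidt norm. Applying this to the $d$ slices of $T_n$, we get
$$
(n-1)!\,\|T_n\|^2\le\tau_n^2\,\E|Z|^{2n-2}\le\tau_n^2\,(d+2n)^{n-1}.
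$$

The density $\varrho$ of $\lambda_J*\gamma_s$ with respect to $\gamma_s$ has mean zero and satisfies
$$
\int\varrho^2\,d\gamma_s=\iint e^{\la x,y\ra/s}\,d\lambda_J(x)\,d\lambda_J(y)=\sum_{n\ge m}\frac{\|T_n\|^2}{n!\,s^n}.
$$
Here the interchanges are justified by $\int e^{|x|^2/(2s)}d|\lambda_J|<\infty$, which holds because $m/(2s)\le1/(8K)\le\alpha/8$. By the Gaussian Poincar\'e inequality, a $1$-Lipschitz function has variance at most $s$ under $\gamma_s$. Thus
$$
\|\lambda_J*\gamma_s\|_W^2\le s\int\varrho^2d\gamma_s
\le Km\,\ep^{2m}\sum_{n\ge m}\Big(\frac{Km(d+2n)}{ns}\Big)^{n-1}.
$$
The fraction does not exceed $K(d+2m)/s\le1/2$, and both claims follow.
\end{proof}

For large sets $J$ we repeat the argument of Lemma \ref{LV} in a discrete form, in order to keep track of the dimension.

\begin{lemma}\label{many}
If $|J|=7d$ and $a=\ep\sqrt{d/s}\le1$, then $\|\lambda_J*\gamma_s\|_{\rm TV}\le C^da^{2d}$.
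\end{lemma}

\begin{proof}
Let $f=\widehat\mu_j$ and $h=\widehat\lambda_j$, so that $|h(t)|\le\ep|t|$. Let $0<v\le2$. For $|t|\ge6/v$ we have $e^{-|t|^2/2}\le v^2/16$. Suppose that $t_1,\dots,t_N$ are points of $\{|f|\ge v/2\}$ whose mutual distances lie between $6/v$ and $\rho=v^2/(16\ep)$. Then, for suitable $c_l$ with $|c_l|=1$,
$$
\frac{N^2v^2}4\le\int\Big|\sum_lc_l\,e^{i\la t_l,x\ra}\Big|^2d\mu_j(x)\le\sum_{l,l'}|f(t_l-t_{l'})|\le N+\frac{N^2v^2}8 .
$$
So the part of $\{|f|\ge v/2\}$ in any ball of diameter $\rho$ is covered by at most $8v^{-2}$ balls of radius $6/v$. Since $\{|h|\ge v\}\subset B_{6/v}\cup\{|f|\ge v/2\}$, we obtain
$$
\mes\{t\in B_T:|h(t)|\ge v\}\le C^d\omega_d\,v^{-3d-2}(1+\ep T)^d,
$$
and therefore $\int_{B_T}|h|^{6d}dt\le C^d\omega_d(1+\ep T)^d$.

Take $T=\sqrt{d/s}$ and split $\R^d$ into the shells $(n-1)T\le|t|<nT$, on which $|h|\le na$. This gives
$$
\int|h(t)|^{14d}e^{-s|t|^2}dt\le C^d\omega_d\sum_{n\ge1}(na)^{8d}(2n)^de^{-d(n-1)^2}\le C^d\omega_d\,a^{8d}.
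$$
By the H\"older inequality and the Plancherel theorem, the density of $\lambda_J*\gamma_s$ has $L^2$-norm at most $C^d\omega_d^{1/2}a^{4d}$. Put $r=d/a^3$. Since $\omega_d\,d^{d/2}\le C^d$,
$$
|\lambda_J*\gamma_s|(B_r)\le C^d\omega_d\,r^{d/2}a^{4d}\le C^da^{2d}.
$$

To treat the complement, note that $|\lambda_J*\gamma_s|$ is dominated by a sum of $2^{7d}$ probability measures. Each is the law of a sum $S$ of $\sqrt s\,Z$ and $7d$ further independent vectors, whose projections are uniformly subgaussian with means at most $1/d$ in absolute value. Hence $\E|\la S,\theta\ra|^d\le(Cd(d+s))^{d/2}$. Using the set $\Theta$ and $s\le d/a^2$, we get $\E|S|^d\le(Cd/a)^d$. By Markov's inequality, the probability that $|S|>r$ is at most $C^da^{2d}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T4}]
Fix an integer $L\ge30K+7$. By the semi-additivity of $W$, it suffices to consider $Ld\le k\le2Ld$. Then $k\ep\le2L$, and by Lemma \ref{few} the terms of \eqref{expJ} with $|J|\le7d$ have total norm at most
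$$
\sum_{m\ge1}\binom km\sqrt{2Km}\,\ep^m\le\sqrt{2K}\,k\ep\,e^{k\ep}\le Ck\ep .
$$
Let $A\ge1$, $s_n=2^nA^2d\ep^2$ and $a_n=2^{-n/2}/A$. If $|J|=7d$, then \eqref{el}, Lemma \ref{many} and the last claim of Lemma \ref{few} give, by telescoping,
$$
\|\lambda_J*\gamma_{s_0}\|_W\le\sum_{n\ge0}\sqrt{ds_n}\,\|\lambda_J*\gamma_{s_n}\|_{\rm TV}\le C^d\,d\ep\sum_{n\ge0}a_n^{2d-1}\le(C_1/A)^d\,\ep .
$$
For larger $J$, the same bound holds with an extra factor $2^k$, by \eqref{el}. Convolving \eqref{expJ} with $\gamma_{s_0}$ at the cost $2\sqrt{ds_0}=2Ad\ep$, we arrive at
$$
W(\mu_1*\dots*\mu_k,\gamma_k)\le2Ad\ep+Ck\ep+4^k(C_1/A)^d\ep .
$$
It remains to choose $A=\max(1,4^{2L}C_1)$.
\end{proof}

\section{{\bf Periodic Perturbations}}

From now on $d\ge2$. We reduce Theorem \ref{T2} to a problem on the torus $\T^d=(\R/2\pi\Z)^d$. For a function on a torus, $\E$ denotes its mean with respect to the Haar probability measure.

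By a polynomial density we mean a trigonometric polynomial $P(x)=\sum c(\xi)e^{i\la\xi,x\ra}\ge0$ with $c(0)=1$. Its $k$-th convolution power $P_k$ has coefficients $c(\xi)^k$. Put
$$
e(P)=\max_{\Lambda}\sum_{\xi\in\Lambda,\ \xi\ne0}|c(\xi)|\,|\xi|^{-p},\qquad z(P)=\sup_u|\E\,u(P_k-1)|.
$$
Here $\Lambda$ runs over the lines through the origin, and $u$ over the smooth periodic functions whose partial derivatives of order $p$ are bounded by $1$.

Let $\phi$ be the convolution of a smooth compactly supported probability density with $p$ copies of the uniform density on $[-\pi,\pi]^d$, and let $\nu$ have density $\phi$. Up to a fixed dilation, this is the measure in Theorem \ref{T2}.

\begin{lemma}\label{tr}
Let $P$ be a polynomial density with frequencies in $B_R$, $R\ge1$, and let $N\ge1$ be an integer. Then $\phi(x)P(Nx)$ is the density of a probability measure $\mu$ with the same mixed moments as $\nu$ up to order $p-1$, and
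$$
\zeta_p(\mu^{*k},\nu^{*k})\ge N^{-p}z(P),\qquad \bar\zeta_p(\mu,\nu)\le CN^{-p}\Big(e(P)+\frac{R^{d+2p+2}}N\Big).
$$
\end{lemma}

\begin{proof}
The function $\widehat\phi$ and its derivatives up to order $p-1$ vanish on $\Z^d\setminus\{0\}$. This gives the claim about the mass and the moments. It also shows that the map $x\mapsto Nx$ (mod $2\pi$) sends $\nu$ to the Haar measure and $\mu$ to the measure with density $P$. The test functions $N^{-p}u(Nx)$ then give the first inequality.

For the second one, fix $\theta$ and a smooth function $v$ on the line with $|v^{(p)}|\le1$. We may assume that $v(0)=\dots=v^{(p-1)}(0)=0$. We need to bound $\sum_{\xi\ne0}|c(\xi)I_\xi|$, where
$$
I_\xi=\int v(\la x,\theta\ra)\,\phi(x)\,e^{iN\la\xi,x\ra}\,dx .
$$
Integrating by parts $p$ times in the direction of $\xi$, we get $|I_\xi|\le C(N|\xi|)^{-p}$.

The sine of the angle between two non-collinear integer vectors in $B_R$ is at least $R^{-2}$. Hence, with the exception of those on a single line, every frequency $\xi$ has a component orthogonal to $\theta$ of length at least $1/(2R^2)$. In the direction of this component, $v(\la x,\theta\ra)$ is constant. So we may integrate by parts $p+1$ times and get $|I_\xi|\le C(R^2/N)^{p+1}$. It remains to note that $|c(\xi)|\le1$ and that there are at most $CR^d$ frequencies.
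\end{proof}

To make $e(P)$ small, we put the frequencies in general position. Let $n\ge2$. Call an integer $d\times n$ matrix $A$ \emph{$\ell$-generic} if it maps any two linearly independent vectors of $\{-\ell,\dots,\ell\}^n$ to linearly independent vectors. Such a matrix annihilates no non-zero vector of this box. Consequently, if $F$ is a trigonometric polynomial on $\T^n$ of degree at most $\ell$ in each variable, its \emph{pull-back} $F(A^Tx)$ on $\T^d$ has the same mean as $F$. If the degree is at most $\ell/2$, the map $m\mapsto Am$ is injective on the frequencies of $F$, so that the pull-back commutes with convolution powers.

\begin{lemma}\label{gen}
For any real $d\times n$ matrix there is an $\ell$-generic matrix whose entries differ from its entries by at most $(2\ell+1)^{2n}+1$.
\end{lemma}

\begin{proof}
For independent $m,m'$, the determinant formed by the first two coordinates of $Am$ and $Am'$ is a non-zero quadratic polynomial in the entries of $A$. The product of these polynomials over all unordered pairs has degree $D\le(2\ell+1)^{2n}$. It cannot vanish identically on a grid with $D+1$ consecutive integer values in each variable.
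\end{proof}

The next lemma is used to bound $z(P)$ from below.

\begin{lemma}\label{test}
Let $H$ be a real trigonometric polynomial on $\T^d$ with frequencies in $B_R$, such that $\E H^2\le\eta$ and $\E\,1_{\{H\ge a\}}P_k\ge a$ for some $a>0$. There is $c=c(a,d,p)>0$ such that $z(P)\ge cR^{-p}\eta^{-p/d}$ whenever $\eta\le c$.
\end{lemma}

\begin{proof}
Since $H=H*\kappa_{1/(2R)}$, we have
$$
H(x)^2\le C\int_{\R^d}H(y)^2\,R^d\,(1+R|x-y|)^{-d-1}dy .
$$
Hence, for $L\ge1$, the function $\sup_{|w|\le L/R}H(x+w)^2$ has mean at most $CL^d\eta$. So the $(L/R)$-neighbourhood of $\{H\ge a\}$ has Haar measure at most $CL^d\eta/a^2$. Choose $L$ so that this bound equals $a/2$; then $L\ge1$ if $\eta$ is small.

By mollifying an indicator function, we find a periodic $u$ with $0\le u\le1$ which equals $1$ on $\{H\ge a\}$, vanishes outside the neighbourhood, and has derivatives of order $p$ bounded by $C(R/L)^p$. For this function, $\E\,u(P_k-1)\ge a/2$.
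\end{proof}

\section{{\bf Riesz Products. Proof of Theorem \ref{T2}\,$a)$}}

Letting $N\to\infty$ in Lemma \ref{tr}, we see that it suffices to make the ratio $z(P)/e(P)$ arbitrarily large. We need many vectors whose signed sums stay away from zero.

\begin{lemma}\label{primes}
There exist primes $q_1<q_2<\dots$ with $\sum1/q_j=\infty$ and vectors $\vartheta_j\in[-\pi,\pi]^d$ such that, for every non-zero finitely supported sequence $\sigma_j\in\{-1,0,1\}$,
$$
\Big|\sum_j\sigma_j\vartheta_j\Big|\ge\frac12\,\prod_jq_j^{-|\sigma_j|/(2d)}.
$$
\end{lemma}

\begin{proof}
Take a totally real Galois extension of $\mathbb Q$ of degree $d$, for example a subfield of $\mathbb Q(\cos\frac{2\pi}\ell)$ for a prime $\ell\equiv1$ (mod $2d$). Adjoining $i$, we obtain a Galois field $E$ of degree $2d$. Let $\tau_1,\dots,\tau_d$ be its embeddings into $\mathbb C$ which fix $i$. They commute with complex conjugation, and the norm on $E$ is $\mathcal N(y)=\prod_r|\tau_r(y)|^2$.

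We use two classical facts \cite[Chapters VI--VII]{Ne}. The rational primes which split completely in a given number field have positive Dirichlet density. A prime ideal of $E$ splits completely in the Hilbert class field of $E$ if and only if it is principal. Let $q_j$ be the rational primes which split completely in this class field. Then $\sum1/q_j=\infty$, and each $q_j$ is a product of $2d$ distinct principal prime ideals of $E$, permuted freely by the Galois group. Let $\pi_j$ generate one of them, so that $\mathcal N(\pi_j)=q_j$ and $(\pi_j)\ne(\bar\pi_j)$. Put
$$
\vartheta_j=\big(\arg\tau_1(\pi_j),\dots,\arg\tau_d(\pi_j)\big).
$$

Given $\sigma$, let $y=\prod_{\sigma_j=1}\pi_j\prod_{\sigma_j=-1}\bar\pi_j$. By the unique factorization of ideals, $y-\bar y$ is a non-zero algebraic integer. The arguments of the numbers $\tau_r(y)$ are, modulo $2\pi$, the coordinates of $\sum\sigma_j\vartheta_j$. Hence
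$$
1\le\mathcal N(y-\bar y)=\mathcal N(y)\prod_{r=1}^d4\sin^2(\arg\tau_r(y))\le\Big(2\,\Big|\sum_j\sigma_j\vartheta_j\Big|\Big)^{2d}\prod_jq_j^{|\sigma_j|}. \qedhere
$$
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}\,$a)$]
By van der Corput's second derivative test \cite[Theorem 5.9]{Ti}, there is an absolute constant $C_0\ge1$ such that
$$
\Big|\sum_{l=1}^ne^{i(ls+rl^2/n)}\Big|\le C_0\sqrt n\qquad(s\in\R,\ n\ge1,\ r=1,2).
$$
Given positive integers $n_1,\dots,n_K$, put $v_j=1/(2C_0\sqrt{n_j})$. On $\T^{2K}$, with coordinates $(y_j,s_j)$, define
$$
h_{j,r}=2v_j^r\sum_{l=1}^{n_j}\cos\big(y_j+ls_j+rl^2/n_j\big),\qquad r=1,2,\dots
$$
For fixed $r$, these are independent symmetric random variables, and
\begin{equation}\label{hj}
|h_{j,1}|\le1,\qquad|h_{j,2}|\le v_j,\qquad\E h_{j,r}^2=v_j^{2r-2}/(2C_0^2).
\end{equation}
The product $\prod_j(1+h_{j,1})$ is a polynomial density, whose $k$-th convolution power is $\prod_j(1+h_{j,k})$. Its frequencies have the form $(\sigma_j,\sigma_jl_j)_{j\le K}$ with $\sigma_j\in\{-1,0,1\}$, and the corresponding coefficients have modulus $\prod v_j^{|\sigma_j|}$. Two non-zero frequencies are collinear only if they are equal or opposite.

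Let $\vartheta_1,\dots,\vartheta_K\in[-\pi,\pi]^d$ be vectors with $\sum\sigma_j\vartheta_j\ne0$ for all $\sigma\ne0$. Consider the matrix with columns $Q\vartheta_j$ for the variables $y_j$ and zero columns for the variables $s_j$. Approximate it by a $(4\max n_j)$-generic matrix according to Lemma \ref{gen}. Let $P$ and $G$ be the pull-backs of $\prod_j(1+h_{j,1})$ and $\sum_jh_{j,k}$.

As $Q\to\infty$, the frequencies of $P$ are $Q\sum\sigma_j\vartheta_j+O(1)$, and each line through the origin contains at most two non-zero ones. Hence, if $Q$ is large enough in terms of all the other parameters, the frequencies of $G$ lie in $B_R$ with $R=4\sqrt d\,Q$, and
\begin{equation}\label{eP}
e(P)\le3\,Q^{-p}\max_{\sigma\ne0}\ \Big|\sum_j\sigma_j\vartheta_j\Big|^{-p}\prod_jv_j^{|\sigma_j|}.
\end{equation}
By genericity, the means of $G^2$, $G^4$, $GP_k$ and $G^2P_k$ may be computed on $\T^{2K}$. If \eqref{thr} fails, then one of the following two cases occurs.

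\vskip2mm
{\sl Case 1}: $p(k-1)\le d$. Take $\vartheta_j$ from Lemma \ref{primes} and $n_j=\lceil q_j^{p/d}\rceil$. Then $v_j\le q_j^{-p/(2d)}$, and \eqref{eP} gives $e(P)\le CQ^{-p}$. On the other hand, by \eqref{hj},
$$
S=\E G^2\ge c\sum_{j\le K}q_j^{-p(k-1)/d}\ge c\sum_{j\le K}\frac1{q_j}\to\infty\qquad(K\to\infty).
$$
Under the density $\prod_j(1+h_{j,k})$ the variables $h_{j,k}$ remain independent. By symmetry, both their first and their second moments under this density are equal to $\E h_{j,k}^2$. Thus $H=G/S$ has mean $1$ and variance at most $1/S$ under $P_k$, while $\E H^2=1/S$. By Chebyshev's inequality, Lemma \ref{test} applies with $a=1/2$ and $\eta=1/S$ for large $K$. We get $z(P)/e(P)\ge cS^{p/d}\to\infty$.

\vskip2mm
{\sl Case 2}: $k=2$. Fix $K$ vectors with $1\le|\vartheta_j|\le2$ and non-zero signed sums, and take all $n_j=n$, so that $v_j=v$. For large $n$ the maximum in \eqref{eP} is attained at some $\sigma$ with one non-zero entry, and then $e(P)\le3Q^{-p}v$. By \eqref{hj},
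$$
|P_2-1-G|\le2^Kv^2,\qquad\E G^2\ge cKv^2,\qquad\E G^4\le3K^2v^4 .
$$
By H\"older's inequality, $\E|G|\ge c\sqrt K\,v$. The function $u={\rm sign}(G)*\kappa_{1/(2R)}$ is bounded by $C$, has derivatives of order $p$ bounded by $CQ^p$, and satisfies $\E\,uG=\E|G|$. Therefore
$$
z(P)\ge Q^{-p}\big(c\sqrt K\,v-C\,2^Kv^2\big).
$$
For large $n$ we get $z(P)/e(P)\ge c\sqrt K$, where $K$ is arbitrary.
\end{proof}

\begin{remark}\label{R3}
For $p=1$ and fixed $P$, one may take for $\phi$ in Lemma \ref{tr} the standard normal density. The normalizing factor of $\phi(x)P(Nx)$ is then $1+O(e^{-N^2/2})$, and the densities of the two images on $\T^d$ converge uniformly to $P$ and $1$. So $\liminf_N NW(\mu^{*k},\gamma_k)\ge z(P)/\sqrt d$. The integral in \eqref{wt} corresponds to the test functions with $v(0)=0$ and $|v'(x)|\le e^{\alpha x^2}$. Since $\alpha<1/2$, the same integrations by parts bound it by $C_\alpha N^{-1}(e(P)+o(1))$, uniformly in $\theta$. Hence \eqref{gauss} fails for $k\le d+1$, even with a constant depending on $d$.
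\end{remark}

\section{{\bf Matrices of Rank One. Proof of Theorem \ref{T2}\,$b)$}}

Assume that $pk\le d$. Let $\ell>k$ be a large prime, $\F$ the field with $q=\ell^d$ elements, and $D=k^2+2k$.

On the extension of $\F$ of degree $k$, the maps $x\mapsto\sum_{s<i}a_sx^{q^s}$ form an $\F$-linear space of dimension $ki$ for each $i\le k$. A non-zero map of this form has at most $q^{i-1}$ zeros. Hence, as in \cite{De}, the $k\times k$ matrices over $\F$ have a basis $U_1,\dots,U_{k^2}$ such that every non-zero combination of the first $ki$ elements has rank at least $k-i+1$. For independent uniform vectors $x,y\in\F^k$, put
$$
X=\big(x,\,y,\,x^TU_1y,\dots,x^TU_{k^2}y\big)\in\F^D .
$$
We identify the additive group of $\F$ with the subgroup $\{t:\ell t=0\}$ of $\T^d$, and thereby $\F^D$ with a subgroup $\Gamma$ of $\T^{dD}$. Frequencies on this torus are written as $m=(m_1,\dots,m_D)$ with $m_s\in\Z^d$. For $m\ne0$, let $s(m)$ be the last index with $m_s\ne0$.

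\begin{lemma}\label{rank}
If $0<\|m\|_\infty<\ell$, then $|\E\,e^{i\la m,X\ra}|\le\ell^{-p(D-s(m)+1)}$. The sum of $k$ independent copies of $X$ takes values in a set $\Sigma\subset\Gamma$ of cardinality at most $kq^{D-1}$.
\end{lemma}

\begin{proof}
We have $e^{i\la m,X\ra}=\chi(a^Tx+b^Ty+x^TUy)$, where $\chi$ is a non-trivial additive character of $\F$. Here the $s$-th coordinate of $(a,b,U)$, with $U$ expanded in the basis $U_i$, vanishes exactly when $m_s=0$. If $s=s(m)\le2k$, the expectation is zero. Otherwise, averaging first over $x$ bounds its modulus by the probability that $a+Uy=0$, which is at most $q^{-{\rm rank}\,U}$. Since
$$
{\rm rank}\,U\ge k-\Big\lceil\frac{s-2k}k\Big\rceil+1\ge\frac{D-s+1}k
$$
and $d/k\ge p$, the first claim follows.

The sum of $k$ copies is determined by $\bar x=\sum x_i$, $\bar y=\sum y_i$ and the matrix $\sum(x_i-\bar x/k)\,y_i^T$. This matrix is singular, because the $k$ vectors $x_i-\bar x/k$ add up to zero. As the determinant is a polynomial of degree $k$, there are at most $kq^{k^2-1}$ singular matrices.
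\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}\,$b)$]
Let $\mathcal F\ge0$ be the product Fej\'er kernel on $\T^{dD}$. Its coefficient $w(m)$ is the product of the numbers $(1-|j|/\ell)_+$ over the $dD$ coordinates $j$ of $m$. Let $\widetilde P$ be the convolution of $\mathcal F$ with the law of $X$, and put
$$
\widetilde H(t)=q^{-D}\sum_{z\in\Sigma}\mathcal F(t-z).
$$
The same sum over all of $\Gamma$ is identically $1$. Thus $0\le\widetilde H\le1$ and $\E\widetilde H^2\le\E\widetilde H\le k/q$. The density $\widetilde P_k$ is a mixture of the functions $\mathcal F^{*k}(t-z)$ with $z\in\Sigma$. Keeping, for each of them, only the corresponding term of $\widetilde H$, we get
$$
\E\,\widetilde H\widetilde P_k\ge q^{-D}\sum_mw(m)^{k+1}\ge2^{-(k+1)dD}=:2a .
$$

Define $A_0m=\sum_s(3\ell)^{s-1}m_s$. For $0<\|m\|_\infty<\ell$ we have $\frac12(3\ell)^{s(m)-1}\le|A_0m|\le C\ell^D$. Put $Q=\ell^{2dD+2}$ and approximate $QA_0$ by a $2\ell$-generic matrix $A$ according to Lemma \ref{gen}. Then $|Am-QA_0m|\le CQ/\ell$, so for large $\ell$
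$$
\tfrac14\,Q\,\ell^{s(m)-1}\le|Am|\le R,\qquad R=CQ\ell^D .
$$

Let $P$ and $H$ be the pull-backs of $\widetilde P$ and $\widetilde H$. The non-zero frequencies of $P$ on any line through the origin are among the vectors $jAm$, $0<|j|<\ell$, for a single primitive vector $m$. Since $s(jm)=s(m)$, Lemma \ref{rank} gives
$$
e(P)\le C\,(Q\ell^D)^{-p}\sum_{j=1}^{\ell}j^{-p}\le CR^{-p}\log\ell .
$$
On the other hand, $0\le H\le1$, $\E H^2\le k/q$ and $\E HP_k\ge2a$. Hence $\E\,1_{\{H\ge a\}}P_k\ge a$, and Lemma \ref{test} yields $z(P)\ge cR^{-p}\ell^p$.

Finally, apply Lemma \ref{tr} with $N=\lceil R^{d+3p+2}\rceil$. We obtain measures $\mu$ such that
$$
\zeta_p(\mu^{*k},\nu^{*k})\ge c\,(NR)^{-p}\,\ell^p,\qquad\bar\zeta_p(\mu,\nu)\le C\,(NR)^{-p}\log\ell .
$$
Here $NR\le\ell^{L}$ for some $L\ge1$ independent of $\ell$. With $\beta=1-1/(2L)$, the ratio in Theorem \ref{T2}\,$b)$ is therefore at least $c\,\ell^{p/2}/\log\ell$, which tends to infinity.
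\end{proof}

\end{document}
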